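\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\x{\mathbf{x}}
\def\X{\mathbf{X}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Exact polynomial argmin representations]{Exact polynomial argmin representations: characterization and decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Henrion, Korda and Lasserre proved that a piecewise polynomial function has the form $\arg\min_y p(\x,y)$, with $p$ a polynomial, when its cells are the regions where one of finitely many polynomials is smallest. We determine all functions that have this form outside an algebraic hypersurface. They are the semi-algebraic functions that pass an interpolation test on a bounded number of points in real closed extensions of $\R$. We also prove: (i) For piecewise polynomials, representability is decidable in every dimension, and the worst-case degree in $y$ for $N$ pieces is exactly $2N$. (ii) Every univariate semi-algebraic function is representable. (iii) A bivariate piecewise polynomial is representable if and only if any two of its cells are separated by a polynomial, whereas in three variables no test on a bounded number of cells suffices. The main tool is a Helly-type theorem for linear inequalities over real function fields.
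\end{abstract}

\maketitle

\section{Introduction}

A polynomial cannot jump, but its minimizer with respect to one variable can. Henrion, Korda and Lasserre \cite{HKL} use this to model a possibly discontinuous function $f:\X\subset\R^n\to\R$ as
\begin{equation}\label{argmin}
f(\x)=\arg\min_{y\in\R}p(\x,y),\qquad p\in\R[\x,y],
\end{equation}
and they compute $p$ from samples by semidefinite programming. Their representation theorem \cite[Theorem 2.1 and Corollary 2.2]{HKL} concerns a bounded set $\X$ with cells
\begin{equation}\label{cells}
\X_i=\{\x\in\X: g_i(\x)<g_j(\x)\text{ for all }j\ne i\},\qquad i=1,\dots,N,
\end{equation}
where the $g_i$ are given polynomials. If $f$ equals a polynomial $h_i$ on $\X_i$, they obtain \eqref{argmin} on the cells, except where two of the $h_i$ agree.

This leaves two questions. A function is rarely given together with polynomials $g_i$, so how can one tell whether it is representable? And since minimizers of polynomials are usually algebraic rather than polynomial in $\x$, what is the full class of functions \eqref{argmin}?

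\subsection*{Contribution}
Call $f$ a \emph{polynomial argmin} if \eqref{argmin} holds, with a unique minimizer, outside an algebraic hypersurface. We replace the sufficient condition of \cite{HKL} by necessary and sufficient ones, and $\X$ need not be bounded.
\begin{itemize}
\item A function is a polynomial argmin if and only if it is semi-algebraic outside a hypersurface and can be interpolated at any $H$ \emph{transcendental samples}, such as points with independent infinitesimal coordinates. The number $H$ depends only on $n$ and on the algebraic degree $D$ of $f$. Degree $2D$ in $y$ then suffices (Theorem \ref{main}), and this bound is optimal (Proposition \ref{sharp}).
\item For piecewise polynomials on arbitrary semi-algebraic cells there is an explicit criterion, recursive in the dimension. It gives an algorithm that decides representability (Theorem \ref{walls} and Corollary \ref{decide}).
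\item For $n=1$ every semi-algebraic function is a polynomial argmin (Corollary \ref{uni}). For piecewise polynomials with $n=2$ it suffices to test pairs of cells, so any disjoint convex cells are admissible (Theorem \ref{bi}). For $n\ge3$ and every $N\ge3$ there are $N$ boxes that are not admissible although any $N-1$ of them are (Theorem \ref{tri}).
\item The obstructions concern exactness only. Every semi-algebraic function is, outside a hypersurface, a pointwise limit of minimizers of polynomials of one fixed degree (Proposition \ref{border}).
\end{itemize}

\noindent{\bf Prior work and novelty.}
The argmin model comes from the Christoffel--Darboux approximant of Marx, Pauwels, Weisser, Henrion and Lasserre \cite{Marx}, which Oster and Schneider \cite{OS} studied for semi-algebraic functions. We know of no earlier characterization of the functions \eqref{argmin}. Section \ref{sec:exact} adapts the construction of \cite{HKL}, namely Hermite interpolation plus a penalty.

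For two cells, our question reduces to the classical one of separating two semi-algebraic sets by the sign of a polynomial. Br\"ocker reduced that problem to finite spaces of orderings (see \cite{ABR}). Acquistapace, Andradas and Broglia \cite{AAB} proved it decidable by a recursion over the walls of a resolution of singularities. These results are the models for Theorems \ref{helly} and \ref{walls}. What is new is that the unknown is a vector of functions subject to coupled linear inequalities, which in Theorem \ref{helly} may have algebraic coefficients. Theorem \ref{tri} shows that separating the cells in pairs does not settle such a problem. The semiordering argument in Lemma \ref{local} is taken from the Br\"ocker--Prestel local--global principle (see \cite{PD}). Dong \cite{Dong} used it for positive solutions of one linear equation over univariate polynomials.

\subsection*{Outline}
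Section \ref{sec:exact} reduces \eqref{argmin} to linear inequalities and determines the degree in $y$. Section \ref{sec:samples} proves the characterization, and Section \ref{sec:decide} gives the decision procedure. Section \ref{sec:examples} treats one, two and three variables, and approximation with fixed degree.

\section{Exact representations}\label{sec:exact}

\subsection*{Notation and definitions}
The set $\X\subset\R^n$ is semi-algebraic with nonempty interior, $K=\R(\x)$, and primes on polynomials denote derivatives in $y$. A property holds for \emph{generic} $\x$ if it holds outside the zero set of a nonzero polynomial. We say that $p$ \emph{fits} $f$ at $\x$ if $f(\x)$ is the unique minimizer of $p(\x,\cdot)$. Quantifier elimination and the Tarski transfer principle \cite{BCR} are used freely.

In any ordered field we have the root bound
\begin{equation}\label{root}
u^m+a_1u^{m-1}+\dots+a_m=0\quad\Longrightarrow\quad |u|<s^2,\quad s=1+\textstyle\sum_i(1+a_i^2).
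\end{equation}
The graph of a semi-algebraic function lies in a hypersurface. Hence every such function is generically smaller in absolute value than a square $s^2$ with $s\in K^*$.

For semi-algebraic $f:\X\to\R$, the polynomials $r\in K[y]$ with $r(\x,f(\x))=0$ for generic $\x\in\X$ form a nonzero, proper, radical ideal. Its monic generator $q$ is therefore squarefree. We call $D=\deg q$ the \emph{algebraic degree} of $f$.

\subsection{Representation of semi-algebraic functions}

\begin{prop}\label{reduce}
For a semi-algebraic function $f$ the following are equivalent.
\begin{itemize}
\item[(i)] $f$ is a polynomial argmin.
\item[(ii)] There is $G\in K[y]$ such that, for generic $\x\in\X$, we have $G(\x,f(\x))<G(\x,y)$ for every real root $y\neq f(\x)$ of $q(\x,\cdot)$.
\item[(iii)] There are $p\in\R[\x,y]$ of degree $2D$ in $y$ and a nonzero $\omega\in\R[\x]$ such that, for generic $\x\in\X$ and all $y\in\R$,
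\[
p(\x,y)-p(\x,f(\x))\ge\omega(\x)^2(y-f(\x))^2 .
\]
\end{itemize}
\end{prop}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). Assume (ii). By \eqref{root}, after multiplying $G$ by a square in $K$, we generically have $G(\x,y)-G(\x,f(\x))>(y-f(\x))^2$ at the roots in (ii). Reduce $G$ modulo $q$. Since $q'$ is invertible modulo $q$, some $B\in K[y]$ of degree less than $D$ satisfies $G'+q'B\equiv0\pmod q$. Then $G_1=G+qB$ has degree less than $2D$, with $G_1\equiv G$ and $G_1'\equiv0$ modulo $q$.

For generic $\x\in\X$, the function
\[
y\mapsto\frac{(y-f(\x))^2-G_1(\x,y)+G_1(\x,f(\x))}{q(\x,y)^2}
\]
is bounded above. Indeed, its numerator vanishes to second order at the simple root $f(\x)$, is negative at the other real roots, and has degree at most $2D$. The supremum is semi-algebraic in $\x$, so it is generically at most $s^2$ for some $s\in K^*$. Take $p=\omega^2(G_1+s^2q^2)$, where $\omega$ clears denominators.
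\end{proof}

\subsection{Piecewise polynomial functions}
Let $\X$ be the union of disjoint nonempty open semi-algebraic \emph{cells} $\X_1,\dots,\X_N$, and let $f=h_i\in\R[\x]$ on $\X_i$. The $h_i$ are always taken to be distinct, so regions carrying the same polynomial form one cell. Then $q=\prod_i(y-h_i)$ and $D=N$. Put $\Delta=\prod_{i<j}(h_i-h_j)$.

The cells are \emph{separable} if there are $g_1,\dots,g_N\in K$ with $g_i(\x)<g_j(\x)$ for all $j\ne i$ and generic $\x\in\X_i$. After multiplication by a square, the $g_i$ are polynomials.

\begin{cor}\label{pw}
The function $f$ is a polynomial argmin if and only if its cells are separable. In that case, let $\phi\ne0$ be a polynomial vanishing on the boundaries of the cells. Then some $p$ of degree $2N$ in $y$ fits $f$ at every $\x\in\X$ with $\phi(\x)\Delta(\x)\ne0$.
\end{cor}

\begin{proof}
By Lagrange interpolation the values $g_i=G(\x,h_i)\in K$ can be prescribed freely. So the first claim is Proposition \ref{reduce}.

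Take separating polynomials $g_i$ and put $\rho=\eps\phi/(1+|\x|^2)^\nu$. For small $\eps>0$ and large $\nu$, the mean value theorem shows that $|\rho(\x)|$ is at most the distance from $\x$ to $\{\phi=0\}$. If $\x\in\X_i$ and $\phi(\x)\ne0$, the open ball of radius $|\rho(\x)|>0$ about $\x$ thus lies in $\X_i$. Replace each $g_j$ by $\int_{|v|<1}g_j(\x+\rho(\x)v)\,dv$ and clear the powers of $1+|\x|^2$. Now $g_i(\x)<g_j(\x)$ at every such $\x$.

Let $G\in K[y]$ have degree less than $2N$, with $G(h_i)=g_i$ and $G'(h_i)=0$, and put $\mu=1+\sum_i\bigl(G''(h_i)/q'(h_i)^2\bigr)^2$. All denominators divide a power of $\Delta$. Where $\Delta\neq0$, the polynomial $G+\mu q^2$ has zero derivative, positive second derivative and value $g_i$ at each $h_i$. It is coercive of degree $2N$, so it has no other local minimum. Multiply it by a large even power of $\Delta$.
\end{proof}

The last paragraph alone recovers the theorem of \cite{HKL} for the cells \eqref{cells}, without boundedness. Both the exceptional set $\{\Delta=0\}$ and the degree $2N$ are unavoidable in general, whatever construction is used.

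\begin{ex}
On $(-1,1)^2$ take the cells \eqref{cells} with $g=(0,\,x_2(2+x_1),\,x_2(2-x_1))$. They are the upper half and the two lower quadrants. Let $h=(x_1,0,1)$. If $p$ fits $f$ generically, then $p(\x,0)=p(\x,1)$ on the segment between the lower quadrants, and hence on the whole line $x_1=0$. So $p$ does not fit $f$ at any point $(0,x_2)$ with $x_2>0$, although $f$ is continuous there.
\end{ex}

\begin{prop}\label{sharp}
Let $h_1=0$ and $h_j=(N+1)^{2j}$ for $2\le j\le N$. For any cells, every $p$ that fits $f$ generically has degree at least $2N$ in $y$.
\end{prop}

\begin{proof}
The polynomial $p'(\x,h_j)$ vanishes on $\X_j$, hence identically. Fix a generic $\x\in\X_1$ and put $r=p(\x,\cdot)-p(\x,0)$. Then $r'(h_j)=0$ for all $j$, the root $0$ is at least double, and there is no other real root. If $\deg r<2N$, there are at most $N-2$ conjugate pairs of roots. So for some $j\ge2$ the annulus $h_j/(N+1)<|\zeta|<(N+1)h_j$ contains no root. Summing over the roots with multiplicity,
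\[
0=\frac{h_jr'(h_j)}{r(h_j)}=\sum_\zeta\frac{h_j}{h_j-\zeta}.
\]
The root $0$ contributes at least $2$, and the other roots with $|\zeta|<h_j$ contribute positive real parts. The remaining terms number fewer than $2N$, and each has modulus at most $1/N$. This is a contradiction.
\end{proof}

\section{Sample-based characterization}\label{sec:samples}

Condition (ii) of Proposition \ref{reduce} is an infinite system of linear inequalities for $G$. We show that when it fails, a bounded number of inequalities is already responsible.

\subsection{Orderings and valuations}
We recall some classical facts; see \cite[Chapters 7 and 10]{BCR} and \cite[Chapters 2 and 3]{EP}. The orderings of a field form a compact Hausdorff space in which each set $\{\alpha:a>_\alpha0\}$ is open and closed.

Let $F\supset\R$ have transcendence degree at most $n$. By a \emph{valuation} we mean a nontrivial real-valued valuation $w$ that vanishes on $\R^*$. Write $\Gamma$ for its value group, $k$ for its residue field, and a bar for residues. An ordering $\alpha$ is \emph{compatible} with $w$ if $|b|<_\alpha1$ whenever $w(b)>0$.

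\begin{itemize}
\item[(V1)] By Abhyankar's inequality, $k$ has transcendence degree at most $n-1$ and $\Gamma$ has rational rank at most $n$. Hence $|\Gamma/2\Gamma|\le2^n$.
\item[(V2)] The compatible orderings form a closed set. Each extends uniquely to a compatible ordering of the completion $\hat F$. Each induces an ordering $\bar\alpha$ of $k$, depending continuously on $\alpha$, such that units have the signs of their residues. If $w$ is discrete with uniformizer $t$, then $\alpha\mapsto(\bar\alpha,\sign_\alpha t)$ is a bijection onto the pairs consisting of an ordering of $k$ and a sign (Baer--Krull).
\item[(V3)] Let $L/F$ be finite. An ordering of $L$ whose restriction is compatible with $w$ is compatible with an extension of $w$. The degrees $[\hat L:\hat F]$ of the completions at these extensions add up to $[L:F]$. As $k$ has characteristic zero there is no defect, so each $\hat L$ has an $\hat F$-basis $(e_i)$ with $w(\sum a_ie_i)=\min_i w(a_ie_i)$.
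\end{itemize}

A \emph{proper quadratic module} is a subset of $F$ that contains $1$, does not contain $-1$, and is closed under addition and under multiplication by squares. The next fact is due to Prestel \cite[Sections 5.1 and 5.3]{PD}.

\begin{itemize}
\item[(V4)] Every proper quadratic module lies in a maximal one $T$, called a semiordering. The $a\in F$ with $\nu\pm a\in T$ for some integer $\nu\geq1$ form a valuation ring with archimedean residue field. Its maximal ideal consists of the $a$ with $1/\nu\pm a\in T$ for all $\nu\ge1$.
\end{itemize}

Here that residue field is $\R$. If $F\ne\R$, the valuation ring is thus proper and of finite rank. Its rank-one coarsening is a valuation $w$ such that
\begin{equation}\label{prestel}
w(s)>0\quad\Longrightarrow\quad 1-s\in T.
\end{equation}

\subsection{A Helly-type theorem}
A \emph{system} over $F$ consists of a finite-dimensional $F$-vector space $V$, finitely many $F$-linear maps $\lambda_l:V\to L_l$ into finite field extensions of $F$, and closed sets $S_l$ of orderings of $L_l$. Its \emph{constraints} are the inequalities
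\[
\lambda_l(g)>_\alpha0,\qquad \alpha\in S_l,
\]
in the unknown $g\in V$. Its \emph{size} is $\sum_l[L_l:F]$. A constraint is compatible with $w$ if the restriction of $\alpha$ to $F$ is.

\begin{lem}\label{local}
If $F\ne\R$ and a system over $F$ is unsolvable, then for some valuation $w$ the constraints compatible with $w$ are unsolvable.
\end{lem}

\begin{proof}
The set
\[
Q=\{a\in F:\text{ some }g\in V\text{ has }\lambda_l(g)+a\ge_\alpha0\text{ for all }l\text{ and }\alpha\in S_l\}
\]
is a proper quadratic module, since $-1\in Q$ would give a solution. Take $T\supset Q$ and $w$ as in \eqref{prestel}. Suppose that $g$ satisfies the compatible constraints. Apply \eqref{root} to the elements $2/\lambda_l(g)$ with $\lambda_l(g)\neq0$ and multiply $g$ by a square. We may then assume $\lambda_l(g)>_\alpha2$ for all compatible constraints.

If $\alpha\in S_l$ is not compatible, choose $c\in F$ with $w(c)>0$ and $|c|\ge_\alpha1$. By \eqref{root}, choose $d\in F^*$ with $d^2>_\alpha2-\lambda_l(g)$. For large $\nu$, the element $b=dc^\nu$ has $w(b)>0$ and $\lambda_l(g)+b^2>_\alpha2$.

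Thus the open conditions $\lambda_l(g)+b^2>_\alpha2$, with $w(b)>0$ or $b=0$, cover the compact disjoint union of the $S_l$. Let $s$ be the sum of the $b^2$ over a finite subcover. Then $s-2\in Q\subset T$, while $1-s\in T$ by \eqref{prestel}. Adding gives $-1\in T$, a contradiction.
\end{proof}

Define $H(0,m)=m$ and $H(n,m)=2^{(m+n)2^m}H(n-1,2m)$.

\begin{thm}\label{helly}
Let $F$ have transcendence degree at most $n$ over $\R$. A system over $F$ of size at most $m$ is solvable if every set of at most $H(n,m)$ of its constraints is solvable.
\end{thm}

\begin{proof}
We use induction on $n$. Consider an unsolvable system. It has a constraint, so $F$ has an ordering. If $F=\R$, which is then forced when $n=0$, there are at most $m$ constraints in all.

Otherwise take $w$ from Lemma \ref{local}. Replace $F$ by $\hat F$ and $V$ by $V\otimes_F\hat F$. Replace each $L_l$ by its completions at the extensions of $w$, each with the orderings from $S_l$ that are compatible with it. By (V3) the size does not increase. The original $V$ is dense in the new one, and small perturbations of a nonzero element preserve its sign in all compatible orderings. So the solvability of each set of compatible constraints is unchanged. Discard the indices with $S_l$ empty. Using the bases in (V3), replace $V$ by its image in $\prod_lL_l=F^{m'}$, where $m'\le m$.

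\emph{Step 1: a decomposition without cancellation.}
For each nonempty $J\subset\{1,\dots,m'\}$ that is the support of a vector of $V$, fix one such vector $v_J$. We claim that every $g\in V$ can be written
\begin{equation}\label{dec}
g=\sum_Jc_Jv_J,\qquad w(c_J\lambda_l(v_J))\ge w(\lambda_l(g))\quad\text{for all }J,l.
\end{equation}
By the choice of bases it suffices to achieve $w(c_Jv_{J,i})\ge w(g_i)$ for each coordinate $i$. If $g\neq0$, let $J$ be its support, and let $c_J$ be a ratio $g_i/v_{J,i}$, $i\in J$, of largest valuation. Then $c_Jv_J$ satisfies the required inequalities. The vector $g-c_Jv_J$ has smaller support, and its $i$-th coordinate has valuation at least $w(g_i)$. Induction on the support proves the claim.

Fix a decomposition \eqref{dec} for each $g$, and put
\[
I_l=\{J: w(c_J\lambda_l(v_J))=w(\lambda_l(g))<\infty\},\qquad I=\textstyle\bigcup_lI_l .
\]
Note that $I_l$ is empty exactly when $\lambda_l(g)=0$. The \emph{type} of $g$ consists of the sets $I_l$ and the classes of $w(c_J)$ in $\Gamma/2\Gamma$ for $J\in I$. By (V1) there are at most $2^{(m+n)2^m}$ types. It remains to find, for each type, at most $H(n-1,2m)$ constraints that no vector of that type satisfies simultaneously. If some $I_l$ is empty, one constraint from $S_l$ does this. So fix a vector $g$ with all $I_l$ nonempty.

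\emph{Step 2: a system over the residue field.}
Let $k_l$ be the residue field of $L_l$. Define $\rho_l:k^I\to k_l$ by
\[
\rho_l(\xi)=\sum_{J\in I_l}\xi_J\;\overline{c_J\lambda_l(v_J)/\lambda_l(g)} .
\]
To $\alpha\in S_l$ attach the constraint
\begin{equation}\label{res}
\sign_\alpha(\lambda_l(g))\,\rho_l(\xi)>_{\bar\alpha}0 .
\end{equation}
These constraints form a system over $k$ with maps $\pm\rho_l$ and size at most $2m$. Its sets of orderings are closed, being continuous images of compact sets.

If $\xi$ were a solution, lift it to $\tilde\xi$ and put $g^*=\sum_{J\in I}\tilde\xi_Jc_Jv_J$. By \eqref{dec}, $\lambda_l(g^*)/\lambda_l(g)$ has residue $\rho_l(\xi)$. So $g^*$ would solve our system over $F$. Hence \eqref{res} is unsolvable. By induction there is a set $\Sigma$ of at most $H(n-1,2m)$ constraints over $F$ whose attached constraints \eqref{res} are unsolvable.

\emph{Step 3: comparison within a type.}
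Let $h=\sum d_Jv_J$ have the type of $g$, and suppose that it satisfies $\Sigma$. For $J\in I$ write $w(c_J)-w(d_J)=2\gamma_J$ with $\gamma_J\in\Gamma$. The $\gamma_J$ generate a free abelian group. On it choose a homomorphism $\gamma\mapsto t^\gamma\in F^*$ with $w(t^\gamma)=\gamma$, and put
\[
\xi_J=\overline{t^{2\gamma_J}d_J/c_J}.
\]
For $J\in I_l$ we have $2\gamma_J=w(\lambda_l(g))-w(\lambda_l(h))$. So $\gamma_J$ has the same value $\gamma$ for all $J\in I_l$, and \eqref{dec} for $h$ gives
\[
\rho_l(\xi)=\sum_{J\in I_l}\overline{t^{2\gamma}d_J\lambda_l(v_J)/\lambda_l(g)}=\overline{t^{2\gamma}\lambda_l(h)/\lambda_l(g)} .
\]
Since $t^{2\gamma}$ is a square, $\xi$ satisfies the constraints attached to $\Sigma$. This contradiction completes the proof.
\end{proof}

\subsection{Characterization of polynomial argmins}
A \emph{transcendental sample} is a point $\mathbf a\in R^n$, with $R\supset\R$ real closed, that satisfies the formula defining $\X$ and has algebraically independent coordinates over $\R$. For semi-algebraic $f$, the value $f(\mathbf a)$ and the statement ``$p$ fits $f$ at $\mathbf a$'' are read in $R$.

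Such a sample defines an ordering of $K$. Conversely, an ordering in which $\x$ satisfies the formula of $\X$ makes $\x$ a sample in the real closure of $K$. A semi-algebraic set either lies in a hypersurface or contains a ball. Hence a semi-algebraic property holds for generic $\x\in\X$ if and only if it holds at all transcendental samples.

\begin{thm}\label{main}
For any function $f:\X\to\R$ the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is a polynomial argmin.
\item[(b)] After removing a hypersurface from $\X$, there is $d$ such that for every finite subset of $\X$, some polynomial of total degree at most $d$ fits $f$ at all its points.
\item[(c)] After removing a hypersurface from $\X$, the function $f$ is semi-algebraic, say of algebraic degree $D$, and for any $H(n,D^2)$ transcendental samples some real polynomial, of any degree, fits $f$ at all of them.
\end{itemize}
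In that case $p$ can be chosen of degree $2D$ in $y$, with the quadratic growth of Proposition \ref{reduce}(iii).
\end{thm}

\begin{proof}
Condition (a) implies (b) trivially, and (c) by quantifier elimination and transfer. The last assertion is Proposition \ref{reduce}.

Assume (c), and let $V=K[y]/(q)$. Since $q$ is squarefree, the algebra
\[
K[y,z]\Big/\Bigl(q(y),\ \frac{q(z)-q(y)}{z-y}\Bigr)
\]
is a product of fields $L_l$ of total degree $D(D-1)$. An ordering of one of the $L_l$ amounts to an ordering of $K$ together with two distinct roots $y,z$ of $q$ in its real closure. Let $S_l$ consist of the orderings for which $\x\in\X$ and $y=f(\x)$. It is defined by sign conditions, so it is closed. Put $\lambda_l(G)=G(z)-G(y)$. Any $H(n,D^2)$ constraints involve at most that many transcendental samples. A polynomial fitting $f$ at those samples satisfies these constraints. By Theorem \ref{helly} the whole system has a solution, which is condition (ii) of Proposition \ref{reduce}.

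Assume (b). On the polynomials of degree at most $d$ consider the functionals $p\mapsto p(\x,y)-p(\x,f(\x))$, for $\x\in\X$ and $y\ne f(\x)$. Their convex hull $C$ does not contain $0$. So some $p_1$ is nonnegative on $C$ and not identically zero on $C$. Repeat the argument on the part of $C$ annihilating $p_1$, whose span has smaller dimension, until nothing is left. We obtain $p_1,\dots,p_r$ such that, for every $\x\in\X$, the value $f(\x)$ is the unique lexicographic minimizer of $(p_1,\dots,p_r)(\x,\cdot)$. In particular $f$ is semi-algebraic.

For generic $\x$, the polynomial $\sum_j\mu^{r-j}p_j$ satisfies the finitely many inequalities of Proposition \ref{reduce}(ii) at $\x$ once $\mu$ exceeds a threshold that is semi-algebraic in $\x$. By \eqref{root} we can take $\mu\in K$. This proves (a).
\end{proof}

\begin{ex}
Let $f=\max(x_1,0)\max(x_2,0)$ on $(-1,1)^2$. Take the four samples $(\pm\eps_1,\pm\eps_2)$, where $\eps_1>0$ is infinitesimal and $\eps_2>0$ is smaller than every power of $\eps_1$. At these samples a nonzero polynomial has the sign of one dominant term, so it is negative at an even number of them. If $p$ fitted $f$ at all four, then $p(\x,x_1x_2)-p(\x,0)$ would be negative at exactly one. So this continuous piecewise polynomial is not a polynomial argmin.
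\end{ex}

\begin{rem}
With zero slack, the semidefinite program of \cite{HKL} asks for $p(\x_i,y)-p(\x_i,y_i)\ge c\,(y-y_i)^2$ at the data points, for a fixed $c>0$. Take the range of $y$ to be $\R$. By Theorem \ref{main} and rescaling, this is feasible at one fixed degree for all finite data sets outside some hypersurface if and only if $f$ is a polynomial argmin.
\end{rem}

\section{A decision procedure}\label{sec:decide}

For piecewise polynomials the inequalities have constant coefficients. We show that finitely many explicit valuations then suffice.

\subsection{Sign systems}
A \emph{sign system} over $F$ is given by $\phi=(\phi_1,\dots,\phi_r)\in(F^*)^r$, a finite set $\Lambda$ of linear forms on a finite-dimensional real vector space $E$, and subsets $\Lambda(\sigma)\subset\Lambda$ for $\sigma\in\{\pm1\}^r$. It asks for $g\in E\otimes_\R F$ with
\[
\lambda(g)>_\alpha0\quad\text{for all orderings $\alpha$ of $F$ and all }\lambda\in\Lambda(\sign_\alpha\phi).
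\]
This is a system in the sense of Section \ref{sec:samples}.

Separability of cells is a sign system over $K$. Let the $\phi_i$ be the polynomials describing the cells, and let $E=\R^N$. If the sign condition $\sigma$ defines a nonempty subset of $\X_i$, let $\Lambda(\sigma)$ consist of the forms $g_j-g_i$ with $j\ne i$. Otherwise let it be empty.

Let $w$ be a discrete valuation with uniformizer $t$, and write $\phi_i=t^{a_i}\psi_i$ with $\psi_i$ a unit. For a map $e:\Lambda\to\{0,\dots,2|\Lambda|\}$, let $E_j\subset E$ be the common kernel of the forms with $e(\lambda)>j$. The \emph{residual system} $\mathcal R_e$ asks for $\xi_j\in E_j\otimes_\R k$, $0\le j\le2|\Lambda|$, such that
\begin{equation}\label{Re}
\tau^{e(\lambda)}\lambda(\xi_{e(\lambda)})>_\beta0\quad\text{whenever }\tau=\pm1,\ \ \lambda\in\Lambda\bigl((\tau^{a_i}\sign_\beta\bar\psi_i)_i\bigr),
\end{equation}
for all orderings $\beta$ of $k$. It is a sign system over $k$.

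\begin{lem}\label{discrete}
The constraints compatible with $w$ are solvable if and only if some $\mathcal R_e$ is solvable. In particular, the latter condition does not depend on the uniformizer.
\end{lem}

\begin{proof}
By (V2), the compatible orderings are the pairs $(\beta,\tau)$. If $(\xi_j)$ solves $\mathcal R_e$, lift each $\xi_j$ to $\tilde\xi_j\in E_j\otimes F$. Then $\sum_j\tilde\xi_jt^j$ satisfies the compatible constraints.

Conversely, expand a solution $g$ in $\hat F\cong k((t))$, using a coefficient field that contains $\R$. Let $j_1<j_2<\cdots$ be the orders of the nonzero $\lambda(g)$, $\lambda\in\Lambda$. Let $j_\nu^*\in\{2\nu-1,2\nu\}$ have the parity of $j_\nu$. Put $e(\lambda)=j_\nu^*$ if $\lambda(g)$ has order $j_\nu$, and $e(\lambda)=0$ if $\lambda(g)=0$. Let $\xi_{j_\nu^*}$ be the coefficient of $t^{j_\nu}$ in $g$, and let the other $\xi_j$ be zero. This solves $\mathcal R_e$.
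\end{proof}

\subsection{Reduction to walls}
Let $F$ be finitely generated over $\R$. By Hironaka's theorem, $F$ is the function field of a smooth projective variety $M$ over $\R$ on which the zeros and poles of the $\phi_i$ lie in a divisor with simple normal crossings. Its irreducible components are the \emph{walls}, and $U$ denotes its complement. The order of vanishing along a wall $W$ is a discrete valuation with residue field $\R(W)$.

\begin{thm}\label{walls}
A sign system over $F$ is solvable if and only if both of the following hold.
\begin{itemize}
\item[(i)] For each sign vector $\sigma$ that $\phi$ takes on $U(\R)$, some $v\in E$ satisfies $\lambda(v)>0$ for all $\lambda\in\Lambda(\sigma)$.
\item[(ii)] At each wall, at least one residual system is solvable.
\end{itemize}
\end{thm}

\begin{proof}
We start with an observation. Every real point of a smooth irreducible variety is the specialization of an ordering of its function field \cite[Section 7.6]{BCR}. Given a solution of a sign system, restrict to a dense Zariski open set on which the solution is regular and all nonzero functions whose signs occur are invertible. The constraints then hold at every real point of this set. By transfer, they hold at each of its points over any ordered extension of $\R$.

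Necessity of (i) follows, because nonempty open subsets of $U(\R)$ are Zariski dense. Necessity of (ii) is Lemma \ref{discrete}.

For sufficiency we prove more. \emph{For every field $L\supset\R$ of finite transcendence degree and every $z\in U(L)$, the sign system over $L$ with $\phi(z)$ in place of $\phi$ is solvable.} The theorem is the case where $L=F$ and $z$ is the generic point.

We use induction on the transcendence degree of $L$. If $L$ has no ordering there is nothing to prove, and the case $L=\R$ is (i). Otherwise, by Lemma \ref{local}, it suffices to satisfy the constraints compatible with a given valuation $w$ of $L$. By density we may do this over $\hat L$. As $M$ is projective, $z$ has a reduction $\bar z\in M(k)$, where $k$ is the residue field of $w$. If $\bar z\in U$, the $\phi_i(z)$ are units with residues $\phi_i(\bar z)$. A solution for $\bar z$ exists by induction, and any lift of it works.

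Suppose that $\bar z$ lies on a wall $W$. On an affine neighbourhood of $\bar z$ choose \'etale coordinates $t_1,\dots,t_n$, where $n=\dim M$, with the following properties. The walls meeting the neighbourhood are $t_1=0,\dots,t_d=0$, the first being $W$. Each $\phi_i$ is an invertible function times a Laurent monomial in $t_1,\dots,t_d$. Write $\phi_i=t_1^{a_i}\psi_i$, and let $(\xi_j)$ solve a residual system $\mathcal R_e$ at $W$ for the uniformizer $t_1$. By the observation, there is a dense Zariski open $W^\circ\subset W$ such that \eqref{Re} holds at every point of $W^\circ$ over an ordered extension of $\R$.

Let $\mathfrak m$ be the maximal ideal of the valuation ring of $\hat L$. By Hensel's lemma, $t$ maps the $\hat L$-points reducing to $\bar z$ bijectively onto $t(z)+\mathfrak m\times\dots\times\mathfrak m$. Choose such a point $z^*$ with $t_1(z^*)=0$ and with $t_i(z^*)$ very close to $t_i(z)$ for $i\ge2$. The image of $W\setminus W^\circ$ under $(t_2,\dots,t_n)$ lies in a hypersurface, so we can arrange $z^*\in W^\circ(\hat L)$. Since $t_2(z),\dots,t_d(z)$ are nonzero, we also have
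\[
\psi_i(z^*)/\psi_i(z)\in1+\mathfrak m\quad\text{for all }i.
\]
For $\eps\in L^*$ put
\[
g=\sum_j\xi_j(z^*)\,\bigl(\eps^2t_1(z)\bigr)^j .
\]
Let $\alpha$ be a compatible ordering and $\tau=\sign_\alpha t_1(z)$. Then $\phi_i(z)$ has sign $\tau^{a_i}\sign_\alpha\psi_i(z^*)$. Let $\lambda\in\Lambda(\sign_\alpha\phi(z))$. The terms of $\lambda(g)$ with $j<e(\lambda)$ vanish, and the term with $j=e(\lambda)$ is positive by \eqref{Re} at $z^*$. If $w(\eps)$ is large enough, independently of $\alpha$, all later terms have larger valuation. Hence $\lambda(g)>_\alpha0$.
\end{proof}

\begin{cor}\label{decide}
There is an algorithm that takes a piecewise polynomial function in any number of variables, with pieces and cells defined over the real algebraic numbers, and decides whether it is a polynomial argmin. If it is, the algorithm returns a representation of degree $2N$ in $y$.
\end{cor}

\begin{proof}
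By Corollary \ref{pw} we must decide a sign system. Resolution of singularities in characteristic zero is algorithmic \cite{BM}. So we can compute $M$, its walls and their finitely many residual systems over the real algebraic numbers. Varieties irreducible over that field remain irreducible over $\R$. Condition (i) of Theorem \ref{walls} is decided by quantifier elimination. Condition (ii) involves finitely many sign systems in one dimension less, and these are decided recursively. In dimension zero there are no walls.

If the answer is positive, try the degrees $1,2,\dots$ for the $g_i$, again by quantifier elimination. Then apply the construction of Corollary \ref{pw}.
\end{proof}

\section{Examples and consequences}\label{sec:examples}

\subsection{Univariate: no obstruction}
Let $k$ be a function field in one variable over $\R$. Each valuation of $k$ is discrete with residue field $\R$ or $\mathbb C$. It thus has either no compatible ordering or two, distinguished by the sign of a uniformizer $u$. The elements $\pm1,\pm u$ realize all sign patterns on these two. So Lemma \ref{local} gives the classical \emph{strong approximation property}: for two disjoint closed sets of orderings of $k$, some element is negative on the first and positive on the second.

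\begin{cor}\label{uni}
Every semi-algebraic function of one variable satisfies \eqref{argmin} outside a finite set, with $p$ of degree $2D$ in $y$.
\end{cor}

\begin{proof}
The algebra $K[y]/(q)$ is a product of function fields in one variable. Choose $G$ in it that is negative at the orderings where $x\in\X$ and $y=f(x)$, and positive at the others. Then Proposition \ref{reduce}(ii) holds.
\end{proof}

\subsection{Bivariate: pairs of cells}

\begin{thm}\label{bi}
A piecewise polynomial function of two variables is a polynomial argmin if and only if, for all $i\ne j$, some polynomial is generically positive on $\X_i$ and generically negative on $\X_j$. In particular, this holds whenever the cells are convex.
\end{thm}

\begin{proof}
Necessity follows from Corollary \ref{pw}, using $g_j-g_i$. Disjoint open convex sets are separated by a line. So only sufficiency remains.

Condition (i) of Theorem \ref{walls} always holds for cells. Fix a wall, with uniformizer $t$ and residue field $k$. Let $\Omega_i$ be the set of compatible orderings $(\beta,\tau)$ for which $\x\in\X_i$. By Lemma \ref{discrete} it suffices to find $g\in K^N$ with $g_i<g_j$ on $\Omega_i$ for all $j\ne i$.

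Let $B_i$ be the projection of $\Omega_i$ to the orderings of $k$; it is closed. Call $i$ \emph{two-sided} if $\Omega_i$ contains both $(\beta,1)$ and $(\beta,-1)$ for some $\beta$, and \emph{one-sided} otherwise. If $i$ is two-sided, a polynomial separating $\X_i$ from $\X_j$ has even order along the wall. Its sign then depends only on $\beta$, so $B_i\cap B_j=\emptyset$ for all $j\ne i$. By strong approximation, choose a unit $g_i$ whose residue is negative on $B_i$ and positive on the other $B_j$.

For the one-sided indices we claim that there are $a_i\in k$ with
\begin{equation}\label{onesided}
\tau(a_j-a_i)>_\beta0\quad\text{for one-sided $i\ne j$ and }(\beta,\tau)\in\Omega_i .
\end{equation}
Granting this, put $g_i=t\tilde a_i$ for one-sided $i$, where $\tilde a_i$ lifts $a_i$. Let $(\beta,\tau)\in\Omega_i$ and $j\ne i$. If $i$ or $j$ is two-sided, the residue of $g_j-g_i$ is positive. Otherwise $g_j-g_i$ is positive by \eqref{onesided}. So $g$ is as required.

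By Lemma \ref{local}, it suffices to solve \eqref{onesided} at the two orderings compatible with one valuation of $k$. Label them by the sign $\sigma$ of a uniformizer $u$, and restrict the one-sided $\Omega_i$ to the four pairs $(\sigma,\tau)$. These sets are disjoint, and each contains at most one pair for each $\sigma$. Put $e=1$ if one of them contains two opposite pairs $\pm(\sigma,\tau)$, and $e=0$ otherwise. In both cases $\tau\sigma^e$ is constant on each of them. Put $a_i=0$ if $\Omega_i$ is now empty. Otherwise pick $(\sigma_i,\tau_i)\in\Omega_i$ and put
\[
a_i=-\tau_i(\sigma_iu)^e(1+\sigma_iu).
\]
At $(\sigma,\tau)\in\Omega_i$ we have $\tau a_i=-|u|^e(1+\sigma_iu)<0$. For $j\ne i$ we have $\tau a_j\ge0$, unless $\Omega_j$ is nonempty and $\tau_j\sigma_j^e=\tau\sigma^e$. In that case $\Omega_i$ and $\Omega_j$ each consist of one of the two pairs with this value. Then $\sigma_i=\sigma=-\sigma_j$, and
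\[
\tau a_i=-|u|^e(1+|u|)<-|u|^e(1-|u|)=\tau a_j.\qedhere
\]
\end{proof}

\subsection{Trivariate: obstructions with arbitrarily many cells}

\begin{thm}\label{tri}
For all $n\ge3$ and $N\ge3$ there are $N$ disjoint open axis-parallel boxes in $\R^n$ that are not separable, although any $N-1$ of them are.
\end{thm}

\begin{proof}
We treat $n=3$. For larger $n$, multiply by a cube and argue in the same way. Let $\X_i$ be the part of $(-1,1)^2\times(i-1,i+1)$ given by
\[
(-1)^ix_1>0\quad(\text{imposed if }i\ne1),\qquad(-1)^ix_2>0\quad(\text{imposed if }i\ne N).
\]
Only consecutive boxes overlap in $x_3$. Since $N\geq 3$, they have opposite signs of $x_1$ or of $x_2$. So the boxes are disjoint.

Suppose that polynomials $g_i$ separate them, so that $g_j-g_i\ge0$ on $\X_i$. Let $(a,b)$ be the lexicographically smallest exponent for which the coefficients $c_i\in\R[x_3]$ of $x_1^ax_2^b$ in the $g_i$ are not all equal. Divide $g_j-g_i$ by $|x_1|^a|x_2|^b$, and let first $x_1$ and then $x_2$ tend to $0$ in $\X_i$. This gives
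\[
\sigma_1^a\sigma_2^b\,(c_j-c_i)\ge0\quad\text{on }(i-1,i+1)
\]
for all $j$ and all signs $(\sigma_1,\sigma_2)$ that $(x_1,x_2)$ takes on $\X_i$. If $a$ is odd, the case $i=1$ gives $c_j=c_1$ for all $j$. If $b$ is odd, the case $i=N$ gives $c_j=c_N$ for all $j$. If both are even, then $c_i=c_{i+1}$ on $(i,i+1)$, hence identically, for all $i<N$. Each case contradicts the choice of $(a,b)$.

Now suppose that a polynomial $s$ is positive on the cells of one separable family and negative on those of another. Then their union is separable: subtract $\mu s$ from the $g_i$ of the first family, where $\mu\in K$ generically exceeds all $|(g_i-g_j)/s|$.

Applied to planes $x_3=\mathrm{const}$, this shows that boxes whose indices have equal parity are separable. With $s=x_2$, any family omitting $\X_N$ is separable. With $s=x_1$, so is any family omitting $\X_1$. A family omitting $\X_i$ with $1<i<N$ is split by $s=x_3-i$ into families of these two kinds.
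\end{proof}

A function with distinct polynomial pieces on these boxes is not a polynomial argmin, however it is extended. Yet it can be fitted at any $N-1$ transcendental samples in the boxes. So for $n\ge3$ the number of samples in Theorem \ref{main}(c) must grow with $D$.

\subsection{Approximation with fixed degree}

\begin{prop}\label{border}
For every semi-algebraic $f$ there are polynomials $p_\eps$, $\eps>0$, of bounded total degree such that, for generic $\x\in\X$, the minimizers of $p_\eps(\x,\cdot)$ exist and converge to $f(\x)$ as $\eps\to0$.
\end{prop}

\begin{proof}
By Motzkin's theorem \cite{Motzkin}, every semi-algebraic set is the projection of a real algebraic set in one more dimension. So the graph of $f$ is $\{(\x,y):\exists z\ P(\x,y,z)=0\}$ for a polynomial $P$. Put
\[
p_\eps=(q/\eps)^2+\eps^{-2}P(\x,y,q/\eps)^2\in K[y].
\]
Clearing denominators by a square in $\R[\x]$ does not change the minimizers generically. Fix a generic $\x\in\X$ and $z_0$ with $P(\x,f(\x),z_0)=0$. As $f(\x)$ is a simple root of $q(\x,\cdot)$, the equation $q(\x,y)=\eps z_0$ has a solution $y=f(\x)+O(\eps)$. Hence the coercive function $p_\eps(\x,\cdot)$ has minimum $O(1)$. For any minimizers $y_\eps$, both $z_\eps=q(\x,y_\eps)/\eps$ and $y_\eps$ are therefore bounded, and $P(\x,y_\eps,z_\eps)\to0$. So every limit point of $y_\eps$ equals $f(\x)$.
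\end{proof}

\section{Discussion and conclusion}

The sufficient condition of \cite{HKL} has been replaced by a characterization of all polynomial argmins, with the optimal degree in $y$ and with an algorithm for piecewise polynomials. When a semi-algebraic function is not representable, a bounded number of transcendental samples proves it.

Three questions remain open. We have proved decidability only for polynomial pieces, and not for general semi-algebraic functions. We give no explicit bound on the degree of $p$ in $\x$. Finally, $H(n,D^2)$ is a tower of exponentials, while Theorem \ref{tri} only shows that $D$ samples may be needed, so the true number of samples is unknown.

\end{document}
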